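# Monte Carlo Error Meets Deep Exploration: HyperAgent without Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperAgent fits an indexed value function to randomly perturbed targets, and it approximates the expectation over its $M$-dimensional index by an average of $J$ samples. Its analysis treats this average as exact. We show that the error of the average can replace the perturbations. With no perturbation and no random prior, stochastic gradient descent (SGD) turns the index coefficients into an empirical Bernstein confidence radius. The resulting tabular agent has $\tilde O(\sqrt K)$ regret over $K$ episodes when $J$ is smaller than $M$ by a logarithmic factor, and nearly linear regret when $J\gg M$. A variance-reduced version is minimax optimal up to logarithms and has polylogarithmic regret in deterministic environments. For neural hypermodels in regression, we prove that one index per data point gives exact finite-sample calibration under symmetric noise and a matched prior.

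## 1. Introduction

An agent that learns by gradient steps must know how wrong its estimates are, and finding out should cost little more than the steps themselves. HyperAgent (Y. Li et al., 2024) addresses this by giving the value network a random index $\xi\in\mathbb R^M$ as an extra input. It adds a perturbation $\sigma\,\mathbf z^\top\xi$ to each target and averages the squared temporal-difference error over $J$ sampled indices.

The regret analysis of HyperAgent takes $J=\infty$ and $\sigma\ge\sqrt6H$, where $H$ is the horizon. Its experiments take $J=20$ and $\sigma\le 10^{-2}$, and report little sensitivity to $\sigma$. The authors raise the issue of whether $\sigma>0$ is needed in deterministic problems. They regard a finite $J$ as a source of error, and suggest that $J$ may have to be exponential in $M$. We ask what this error actually does:

> *If the perturbations are removed, does the sampling error of the index explore by itself?*

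### 1.1 Key Contributions

The answer is yes, provided the average is sufficiently inaccurate.

- *Self-Calibration.* With $\sigma=0$, the index coefficients learned by SGD bound the error of the mean prediction, for arbitrary bounded and adaptively generated targets (Lemma 4.1).
- *Optimal Regret.* One index per update suffices. With variance reduction, the regret is $\tilde O(\sqrt{SAH\,\mathcal V_K}+SAH^4)$ in every tabular MDP, where $\mathcal V_K\le5H^2K$ is the total variance encountered (Theorem 4.2).
- *A Threshold in the Number of Indices.* For $J\ge CM/\varepsilon$, including $J=\infty$, the regret can be $K^{1-\varepsilon}$ (Theorem 4.3). Up to a logarithmic factor, the transition is at $J=M$.
- *Learned Features.* For any network with a last-layer linear hypermodel, the prediction error is exchangeable with the $M$ index coefficients throughout training, under the assumptions of Theorem 5.1.

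| Algorithm | Exploration | Model-free | Regret, up to logarithms |
|---|---|---|---|
| Tabular HyperAgent | perturbed targets | no | $H^2\sqrt{SAK}$ (Bayesian) |
| Staged-RandQL, RandomizedQ | random step sizes | yes | $\sqrt{H^5SAK}$ |
| Q-EarlySettled-Advantage | bonus | yes | $\sqrt{H^3SAK}+SAH^6$ |
| UCB-Advantage-V | bonus | yes | $\sqrt{SAH\,\mathcal V_K}+(S^5A^3H^{15}K)^{1/4}$ |
| **HyperAgent₀** | index sampling error | yes | $\sqrt{SAH^2\,\mathcal V_K}+SAH^4$ |
| **HyperAgent₀-VR** | index sampling error | yes | $\sqrt{SAH\,\mathcal V_K}+SAH^4$ |

*Table 1. Tabular guarantees with $S$ states per stage and $A$ actions. Rows 2–4 hold with high probability, row 4 with the realized variance. Our bounds are in expectation.*

### 1.2 Related Works

Analyses of index and ensemble sampling rely on injected perturbations (Y. Li et al., 2024, 2025; Janz et al., 2026). The epinet agent of Osband et al. (2023) uses none, but is studied empirically. Cassel and Rosenberg (2026) obtain optimal variance-dependent regret without bonuses by splitting the data. Their algorithm is model-based and has a lower-order term $S^2AH^3$.

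Among model-free methods, the best published randomized guarantees we know are those of Staged-RandQL (Tiapkin et al., 2023) and RandomizedQ (H. Wang et al., 2025). We improve them by a factor $H$. We also reduce the lower-order term of Q-EarlySettled-Advantage (G. Li et al., 2021), and remove the $K^{1/4}$ term from the variance-dependent bound of UCB-Advantage-V (Zhou et al., 2023).

**Ideas we build on.** The mechanism we identify is a wild bootstrap (Wu, 1986). Multiplier and residual bootstraps have been built deliberately into SGD (Fang et al., 2018) and bandit algorithms (Hao et al., 2019; C.-H. Wang et al., 2020). Our observation is that the unperturbed sampled loss already performs one.

Our step sizes and regret recursion follow Jin et al. (2018). The split of a target into reference and advantage is from Zhang et al. (2020), and resets to an optimistic prior appear in Tiapkin et al. (2023). The stopped martingale for a squared norm in Appendix A follows Y. Li (2024).

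## 2. Reinforcement Learning & Hypermodel

The MDP has $H$ stages of $S$ states each, followed by a terminal state, and $A$ actions. An action produces a reward in $[0,1]$ and a state of the next stage, from an unknown joint law. Episode $k$ starts from a fixed distribution, follows a policy $\pi_k$, and generates $(S_{k,t},A_{k,t},R_{k,t+1})_{t=0}^{H-1}$. We place no prior on the MDP. Define

$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K(V^\star-V^{\pi_k})(S_{k,0}),\qquad \mathcal V_K=\mathbb E\sum_{k,t}\big(R_{k,t+1}+V^\star(S_{k,t+1})-Q^\star(S_{k,t},A_{k,t})\big)^2 .$$

The letter $C$ denotes absolute constants whose values may change.

### 2.1 Hypermodel

A *unit* is a scalar hypermodel $\mu+m^\top\xi$, with parameters $\theta=(\mu,m)\in\mathbb R^{1+M}$ and index $\xi$ uniform on $\{\pm1\}^M$. It starts at the deterministic prior $\theta_0=(B,0)$. On receiving its $n$-th target $y_n$, it draws fresh indices $\xi_{n,1},\dots,\xi_{n,J}$ and takes one gradient step on

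$$\frac1J\sum_{j=1}^J(y_n-\mu-m^\top\xi_{n,j})^2+\frac\beta n\|\theta-\theta_0\|^2 .$$

This is the sampled loss of HyperAgent for one table entry, with $\sigma=0$.

A unit has a *rate* $\kappa\ge2$. Put

$$\alpha_n=\frac{\kappa}{n+\beta},\qquad\lambda_n=\frac{\beta}{n+\beta},\qquad\Gamma_n=\frac1J\sum_{j}(1,\xi_{n,j})(1,\xi_{n,j})^\top,\qquad\bar\xi_n=\frac1J\sum_j\xi_{n,j},$$

and let $\mathbf e=(1,0)$. With step size $\alpha_n(1-\lambda_n)/2$, the update is

$$\theta_n=\theta_{n-1}+\alpha_n\big[(1-\lambda_n)\,\Gamma_n(y_n\mathbf e-\theta_{n-1})+\lambda_n(\theta_0-\theta_{n-1})\big].\tag{1}$$

Note that $\mathbb E\Gamma_n=I$. The case $J=\infty$ means $\Gamma_n=I$.

## 3. Algorithm design

Set $B=8H$ and $\beta=(H+1)^2M^3$.

**HyperAgent₀** keeps one unit of rate $H+1$ for each pair $(s,a)$, so that $f(s,a,\xi)=\mu_{sa}+m_{sa}^\top\xi$. In episode $k$, each state $s$ receives an independent uniform index $\xi_k(s)$, drawn when first needed. At stage $t$ the agent does the following.

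1. Select $A_{k,t}\in\arg\max_a f(S_{k,t},a,\xi_k(S_{k,t}))$. Observe $R_{k,t+1}$ and $s'=S_{k,t+1}$.
2. Compute $Y_{k,t+1}=\operatorname{clip}_{[0,7H]}\max_a\max_{\pm}f(s',a,\pm\xi_k(s'))$, with $Y_{k,H}=0$.
3. Update the unit of $(S_{k,t},A_{k,t})$ by (1), with target $R_{k,t+1}+Y_{k,t+1}$.

Step 2 is the optimistic index sampling target of Y. Li et al. (2024), with two antithetic indices and clipping. Each transition is used once.

**HyperAgent₀-VR** adds a lagged value table, which plays the role of a target network. The entry $V^{\rm ref}(s)$ is the average of the first $2^j$ values $Y$ computed at $s$, with $j$ as large as the data allow. It is zero at unvisited and terminal states.

Each pair now has two units. The index has length $2M$, and $f$ is the sum of the two outputs. Thus $\mu_{sa}$ is the sum of the two means, and $m_{sa}$ is the concatenation of the two coefficient vectors. Step 3 updates both units:

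- the *slow* unit has rate $2$ and target $R_{k,t+1}+V^{\rm ref}(s')$;
- the *fast* unit has rate $H+1$ and target $Y_{k,t+1}-V^{\rm ref}(s')$.

The visits to a pair are divided into *phases* of lengths $1,2,4,\dots$. At the end of the episode that completes a phase, the pair resets both units and their counters. It then adopts the current $V^{\rm ref}$ for the whole of its next phase. The first phase uses $V^{\rm ref}=0$.

The table is never copied. Each state stores its $O(\log K)$ successive reference values with their episode numbers, and each pair stores the episode of its last reset. For $M\ge\log K$, both agents use $O(SAHM)$ memory and $O((A+J)M)$ time per step.

## 4. Theoretical insights and analysis

**Understanding (1).** Let $u_i=y_i-\mu_{i-1}$ be the residual, and define

$$\omega_{n,i}=\alpha_i(1-\lambda_i)\prod_{l=i+1}^n(1-\alpha_l),\qquad\rho_n=1-\sum_{i=1}^n\omega_{n,i}.$$

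Since $(\Gamma_i-I)\mathbf e=(0,\bar\xi_i)$, unrolling (1) gives

$$\theta_n=\rho_n\theta_0+\sum_{i=1}^n\omega_{n,i}\,(y_i,\;u_i\bar\xi_i)-E_n,\qquad E_n=\sum_{i=1}^n\omega_{n,i}(\Gamma_i-I)(0,m_{i-1}).\tag{2}$$

Apart from the feedback term $E_n$, the mean is a weighted average of the targets and the prior. Each coordinate of $m_n$ applies the same weights to the residuals, multiplied by independent noise of variance $1/J$. The index coefficients are therefore bootstrap replicates of the error of $\mu_n$, shrunk by $\sqrt J$. The key lemma shows that this survives both the feedback and adaptively generated targets.

**Lemma 4.1 (Self-calibration).** *There is an absolute constant $C_0$ with the following property. Let $L\ge\max\{1,\log(1+K)\}$, $M\ge C_0JL$, $\kappa\ge2$ and $\beta\ge\kappa^2M^3$. Let the targets and indices be adapted to a filtration $(\mathcal F_n)$, with $|y_n|\le B$ and the indices of step $n$ independent of $(\mathcal F_{n-1},y_n)$. Put*

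$$\bar y_n=\mathbb E[y_n\mid\mathcal F_{n-1}],\qquad r_n=\|m_n\|+B\lambda_n,\qquad\hat s_n^2=\frac MJ\sum_{i\le n}\omega_{n,i}^2u_i^2 .$$

*With probability at least $1-14K^2e^{-L}$, the following hold for all $n\le K$ and $|c|\le B$:*

*(a)* $\ \hat s_n/3\le r_n\le2\hat s_n+3B\lambda_n$;

*(b)* $\ \big|\mu_n-\rho_nB-\sum_{i\le n}\omega_{n,i}\bar y_i\big|\le r_n/32$;

*(c)* $\ \sum_{i=0}^n(i+\beta)r_i^2\le C\kappa M\sum_{i=1}^n(y_i-c)^2+CB^2\beta^2L$.

Part (b) says that $r_n$ is a valid confidence radius. Parts (a) and (c) say that its size follows the variance of the targets, which the agent never estimates explicitly.

**Regret bound.**

**Theorem 4.2.** *Let $L=4\log(2SAHK)$ and $M\ge C_0JL$. In every MDP of Section 2,*

$$\operatorname{Regret}(K)\le CM^2\sqrt{h\,SAH\,\mathcal V_K}+CM^6SAH^4,$$

*where $h=H$ for HyperAgent₀ and $h=1$ for HyperAgent₀-VR. Moreover, if $\operatorname{Var}^\star$ is the largest variance of the return over deterministic policies and initial states, then*

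$$\mathcal V_K\le2K\operatorname{Var}^\star+4H\operatorname{Regret}(K)\le5H^2K.\tag{3}$$

*Remark.* Take $J=1$ and $M=\lceil C_0L\rceil$. HyperAgent₀ then has leading term $\tilde O(H^2\sqrt{SAK})$. This is the Bayesian rate of the perturbed agent, now valid in every MDP and without a transition model.

HyperAgent₀-VR has regret $\tilde O(\sqrt{H^3SAK})$ once $K\ge SAH^5$, matching the minimax lower bound (Domingues et al., 2021). By (3), its regret is also $\tilde O(\sqrt{SAHK\operatorname{Var}^\star}+SAH^4)$. In a deterministic MDP, $\mathcal V_K=0$, and both agents have regret polylogarithmic in $K$.

**Too many indices.** The optimistic prior contributes a term of order $1/n$ to each estimate, so one might suspect that it does the exploring. The next theorem rules this out. It keeps the same prior, regularizer and step sizes, and only makes the sampled loss more accurate.

**Theorem 4.3.** *There is an absolute constant $C_1$ such that the following holds for every $\varepsilon\in(0,1)$ and all sufficiently large $K$. If $51\le M\le K^{\varepsilon/12}$ and $C_1M/\varepsilon\le J\le\infty$, then HyperAgent₀ has regret at least $K^{1-\varepsilon}$ on some MDP with $S=H=1$ and $A=2$.*

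Lemma 4.1 and Theorems 4.2 and 4.3 are proved in Appendices A, B and C.

## 5. Function approximation with neural networks

For $J=1$, calibration also follows from a symmetry that needs no tabular structure. Consider a last-layer linear hypermodel

$$f(x,\xi)=\mu(x)+m(x)^\top\xi,\qquad\mu=\langle a_0,\phi_w\rangle+p_0,\qquad m_j=\langle a_j,\phi_w\rangle+p_j .$$

The features $\phi_w$ are an arbitrary network, $w$ and $a_0,\dots,a_M$ are trained, and $p_0,\dots,p_M$ are fixed prior functions.

The data are $y_i=f^\star(x_i)+\epsilon_i$ at fixed inputs. Each data point receives one uniform index $\xi_i\in\{\pm1\}^M$, which it keeps when replayed. Training sees the data only through the losses $(f(x_i,\xi_i)-y_i)^2$. It may use any rule that commutes with permutations of $a_0,\dots,a_M$, such as SGD or Adam with weight decay.

**Theorem 5.1.** *Assume that:*

1. *$(p_0-f^\star,p_1,\dots,p_M)$ is exchangeable;*
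2. *the initial heads $(a_0,\dots,a_M)$ are exchangeable;*
3. *the $\epsilon_i$ are independent and symmetric, with arbitrary and possibly different laws;*
4. *these three families, the indices, the initial $w$ and the minibatch order are independent.*

*Then, after any fixed number of training steps, the functions $(\mu-f^\star,m_1,\dots,m_M)$ are exchangeable. In particular, for every $x$, the error $|\mu(x)-f^\star(x)|$ exceeds the $j$-th largest of $|m_1(x)|,\dots,|m_M(x)|$ with probability at most $j/(M+1)$.*

Assumption 1 holds if $p_0=0$ and $f^\star,p_1,\dots,p_M$ are independent draws from a symmetric prior. The theorem requires no convergence, no width limit and no knowledge of the noise level. Its proof, in Appendix D, combines the fitting of prior networks (Ciosek et al., 2020) with a sign-flip argument of the kind used by Csáji et al. (2015).

## 6. Conclusion and future directions

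Without perturbations, the ratio $M/J$ sets the scale of exploration, and an accurate average over indices destroys it.

Our results concern the agents defined here and are not tested experimentally. The deep implementation of HyperAgent redraws indices on replay and uses a constant learning rate, and we do not analyze that regime. We have not optimized constants or logarithmic factors. The logarithmic window between Theorems 4.2 and 4.3 remains open, as does a version of Theorem 5.1 for adaptively chosen inputs.

## References

- Cassel, Rosenberg (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Ciosek, Fortuin, Tomioka, Hofmann, Turner (2020). Conservative uncertainty estimation by fitting prior networks. ICLR.
- Csáji, Campi, Weyer (2015). Sign-perturbed sums. IEEE Trans. Signal Processing.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
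- Fang, Xu, Yang (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. JMLR.
- Hao, Abbasi-Yadkori, Wen, Cheng (2019). Bootstrapping upper confidence bound. NeurIPS.
- Janz, Akhavan, Szepesvári (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Jin, Allen-Zhu, Bubeck, Jordan (2018). Is Q-learning provably efficient? NeurIPS.
- Lai, Robbins (1985). Asymptotically efficient adaptive allocation rules. Adv. Appl. Math.
- G. Li, Shi, Chen, Chi (2021). Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.
- Y. Li (2024). Probability tools for sequential random projection. Preprint.
- Y. Li, Xu, Han, Luo (2024). Q-star meets scalable posterior sampling: bridging theory and practice via HyperAgent. ICML.
- Y. Li, Xu, Wang, Luo (2025). Scalable exploration via Ensemble++. NeurIPS.
- Osband et al. (2023). Approximate Thompson sampling via epistemic neural networks. UAI.
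- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- Tiapkin et al. (2023). Model-free posterior sampling via learning rate randomization. NeurIPS.
- C.-H. Wang, Yu, Hao, Cheng (2020). Residual bootstrap exploration for bandit algorithms. Preprint.
- H. Wang, Xu, Chi (2025). Provably efficient and agile randomized Q-learning. arXiv:2506.24005.
- Wu (1986). Jackknife, bootstrap and other resampling methods in regression analysis. Ann. Statist.
- Zhang, Zhou, Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS.
- Zhou, Zhang, Du (2023). Sharp variance-dependent bounds in reinforcement learning. ICML.

## A. Self-calibration argument in Lemma 4.1

We use the following inequality of Pinelis (1994). If a Hilbert-space martingale $(X_j)$ starts at zero and has increments of norm at most constants $c_i$, then

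$$\mathbb P\big(\max_j\|X_j\|\ge x\big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

Throughout, $\varepsilon_0=1/192$ and $C_0$ is sufficiently large.

**Step 1: Weights.** For $\kappa\ge2$ and $\beta\ge\kappa^2M^3$,

$$\omega_{n,i}\le\alpha_n,\qquad\sum_{n\ge i}\omega_{n,i}\le\frac\kappa{\kappa-1},\qquad\lambda_n\le\rho_n\le2\lambda_n,\qquad\sum_{n\ge1}\alpha_n^2\le\frac{\kappa^2}{\beta}\le\frac1{M^3}.\tag{4}$$

The first bound follows from $\alpha_i(1-\alpha_{i+1})\le\alpha_{i+1}$. For the second, $b_i=(i+\beta)/(\kappa-1)$ satisfies $b_i=1+(1-\alpha_{i+1})b_{i+1}$, so $\sum_{n\ge i}\prod_{l=i+1}^n(1-\alpha_l)\le b_i$.

The third follows by induction from $\rho_0=\lambda_0=1$, the fact that $\lambda_n$ decreases, and

$$\rho_n=(1-\alpha_n)\rho_{n-1}+\alpha_n\lambda_n,\qquad(1-\alpha_n)\frac{\lambda_{n-1}}{\lambda_n}=1-\frac{\kappa-1}{n+\beta-1}\le1-\frac{\alpha_n}2 .$$

The fourth is an integral comparison.

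**Step 2: A deterministic bound.** Let $\psi=(1,\xi)$, $\delta=y-\theta^\top\psi$ and $0\le\eta\le1/(M+1)$. Then

$$\|\theta+\eta\delta\psi\|^2\le\|\theta\|^2+\eta(2\delta y-\delta^2)\le\|\theta\|^2+\eta y^2 .$$

Update (1) is a convex combination of $\theta_0$ and $J$ such steps, with $\eta=\alpha_n(1-\lambda_n)/(1-\alpha_n\lambda_n)\le\alpha_n$. Hence $\|\theta_n\|^2\le B^2(1+\sum_{i\le n}\alpha_i)\le B^2(1+\kappa L)$. It follows that $|u_i|\le3B\sqrt{\kappa L}$ for $i\le K$.

**Step 3: Concentration.** The quantity $J\|\bar\xi_i\|^2$ is a sum of $M$ independent variables with mean one and uniformly bounded subexponential norm. By Bernstein's inequality, outside an event of probability $2Ke^{-L}$,

$$\frac M{2J}\le\|\bar\xi_i\|^2\le\frac{3M}{2J}\qquad\text{for all }i\le K.\tag{5}$$

Fix $1\le n\le K$. Put $x_i=\omega_{n,i}u_i$ and $\zeta=3B\alpha_n\sqrt{\kappa L}$, so that $|x_i|\le\zeta$. For $j\le n$ define

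$$v_j=\sum_{i\le j}x_i^2,\qquad G_j=\sum_{i\le j}x_i\bar\xi_i,\qquad X_j=m_j\prod_{l=j+1}^n(1-\alpha_l).$$

Let $E_{n,j}$ be the sum of the first $j$ terms of $E_n$. By (2), $\|X_j-G_j\|\le\|E_{n,j}\|$.

Fix a *level* $q\in\{(4L+l)\zeta^2:l=0,\dots,n\}$ and put $\gamma^2=qM/J$. Each of the following statements fails with probability at most $2e^{-L}$.

(i) For all $j\le n$,
$$\Big|\sum_{i\le j}2x_i\langle G_{i-1},\bar\xi_i\rangle\,\mathbf 1\{v_i\le q,\ \|G_{i-1}\|^2\le2\gamma^2\}\Big|\le\gamma^2/4 .$$

Given $(\mathcal F_{i-1},y_i)$, the $i$-th term is centered and sub-Gaussian, with variance proxy at most $8x_i^2\gamma^2\mathbf 1\{v_i\le q\}/J$. These proxies sum to at most $8\gamma^4/M$. The maximal inequality for exponential supermartingales bounds the failure probability by $2e^{-M/256}$.

(ii) For all $j\le n$,
$$\Big\|\sum_{i\le j}\omega_{n,i}(\Gamma_i-I)(0,m_{i-1})\,\mathbf 1\{\|X_{i-1}\|\le2\gamma\}\Big\|\le\varepsilon_0\gamma .$$

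Indeed, $\|\Gamma_i-I\|\le M$ and $\omega_{n,i}\|m_{i-1}\|\le2\alpha_i\|X_{i-1}\|$. The martingale increments thus have norm at most $4\alpha_iM\gamma$, and by (4) the squares of these bounds sum to at most $16\gamma^2/M$. Pinelis's inequality bounds the failure probability by $2e^{-\varepsilon_0^2M/32}$.

(iii) With $\eta=\sqrt{L/q}$,
$$\Big|\sum_{i\le n}\omega_{n,i}(y_i-\bar y_i)\Big|\le\eta v_n+L/\eta .$$

Here $|\eta x_i|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Therefore $\exp(\pm\eta\,\omega_{n,i}(y_i-\bar y_i)-\eta^2x_i^2)$ has conditional mean at most one given $\mathcal F_{i-1}$. Apply Markov's inequality to the product over $i$.

A union bound over $n$ and $q$ shows that (5) and all instances of (i)–(iii) hold with probability at least $1-14K^2e^{-L}$. We work on this event.

**Step 4: Parts (a) and (b).** Both are trivial for $n=0$. For $n\ge1$, take the smallest level $q\ge v_n$. Then

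$$\hat s_n^2\le\gamma^2\le\hat s_n^2+\chi^2,\qquad\chi:=2\zeta\sqrt{LM/J}\le6BL\lambda_nM^{-5/2}\le B\lambda_n .$$

Expand

$$\|G_j\|^2=\sum_{i\le j}x_i^2\|\bar\xi_i\|^2+\sum_{i\le j}2x_i\langle G_{i-1},\bar\xi_i\rangle .$$

By induction on $j$, (5) and (i) give $\|G_j\|^2\le\frac74\gamma^2$, so every indicator in (i) equals one. The same expansion then gives

$$\|G_n\|^2\ge\hat s_n^2/2-\gamma^2/4\ge\gamma^2/4-\chi^2/2 .$$

A second induction, using (ii), gives $\|X_j\|\le\sqrt2\gamma+\varepsilon_0\gamma\le2\gamma$. So every indicator in (ii) equals one, and

$$\|E_n\|\le\varepsilon_0\gamma,\qquad\|m_n\|\le2\gamma,\qquad\gamma\le2\|G_n\|+\sqrt2\chi\le2\|m_n\|+2\varepsilon_0\gamma+\sqrt2\chi .$$

The last inequality yields $\gamma\le3r_n$, and (a) follows.

The right side of (iii) is at most $2\sqrt{Lq}=2\gamma\sqrt{LJ/M}\le\varepsilon_0\gamma$. By (2), the left side of (b) is therefore at most $2\varepsilon_0\gamma\le r_n/32$.

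**Step 5: Part (c).** Let $\mathcal R$ be the left side of (c), and put $U=\sum_{i\le n}u_i^2$ and $\Sigma=\sum_{i\le n}(y_i-c)^2$. By (4), $(i+\beta)\hat s_i^2\le\kappa M\sum_l\omega_{i,l}u_l^2$. Together with (a) and the second bound in (4), this gives

$$\mathcal R\le16\kappa MU+36B^2\beta^2L .$$

By (2),

$$u_{i+1}=(y_{i+1}-c)-\sum_l\omega_{i,l}(y_l-c)-\rho_i(B-c)+\mathbf e^\top E_i .$$

The last two terms have total magnitude at most $5r_i$. Jensen's inequality and (4) give $U\le9\Sigma+75\mathcal R/\beta$. Since $1200\,\kappa M/\beta\le1/2$, the two inequalities imply (c). ∎

## B. Regret analysis for Theorem 4.2

We regard HyperAgent₀ as having a single phase per pair.

Apply Lemma 4.1 to every unit in every phase. Take $\mathcal F_{n-1}$ to be the history up to the choice of action at the $n$-th visit of the phase, and pad short target sequences with zeros.

Let $\tau$ be the largest $k\le K$ such that (a)–(c) hold after every update made before episode $k$. The event $\{k\le\tau\}$ is determined before episode $k$. Also $\mathbb P(\tau<K)\le28SAHK^3e^{-L}$, so the episodes after $\tau$ contribute at most $2$ to the regret.

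Define $Y_{k,0}$ by the same formula as the other $Y_{k,t}$. Let $\bar V_k(s)$ be the mean of that formula at $s$ over the index, using the parameters at the start of episode $k$. Put

$$Z_{k,t}=Y_{k,t}-V^\star(S_{k,t}),\qquad\bar Z_{k,t+1}=\sum_{s'}P(s'\mid S_{k,t},A_{k,t})\,(\bar V_k-V^\star)(s').$$

**Step 1: Optimism in the mean.** Let $k\le\tau$. Suppose that the stage-$t$ pair $(s,a)$ has been updated in episodes $k_1,\dots,k_n<k$ of its current phase. Let $r_k(s,a)$ be the sum of the radii of its units. Put $D_k(s,a)=\sum_i\omega_{n,i}\bar Z_{k_i,t+1}$, with the weights of rate $H+1$.

For HyperAgent₀, the conditional means of the targets are $Q^\star(s,a)+\bar Z_{k_i,t+1}$.

For HyperAgent₀-VR, the reference table is fixed during the phase. The slow targets therefore have a common conditional mean $b\in[0,B]$. The fast targets have conditional means $Q^\star(s,a)-b+\bar Z_{k_i,t+1}$, where $Q^\star(s,a)-b\in[-7H,H]$.

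In both cases, (b) gives

$$|\mu_{sa}-Q^\star(s,a)-D_k(s,a)-o|\le r_k(s,a)/32 .$$

The offset $o$ due to the prior equals $\rho_n(B-Q^\star)$ in the first case and $\rho_n^{\rm slow}(B-b)+\rho_n^{\rm fast}(B-Q^\star+b)$ in the second. By (4), $7H\lambda_n\le o\le6B\lambda_n$. Since $r_k(s,a)\le2\|m_{sa}\|+2B\lambda_n$, we obtain

$$D_k(s,a)-\|m_{sa}\|/16\;\le\;\mu_{sa}-Q^\star(s,a)\;\le\;D_k(s,a)+7r_k(s,a).\tag{6}$$

We now show by induction on $k\le\tau$ that $\bar V_k\ge V^\star$. The induction hypothesis gives $D_k\ge0$. Let $m$ be the coefficient vector of an optimal action at $s$, and put $d=\min\{H,\|m\|/16\}$.

By (6), the value $Y$ at $s$ is at least the clipped value of $V^\star(s)+|m^\top\xi|-\|m\|/16$. So $Y-V^\star(s)\ge-d$ always, and $Y-V^\star(s)\ge6d$ when $|m^\top\xi|\ge\|m\|/2$.

Since $\mathbb E(m^\top\xi)^4\le3\|m\|^4$, the Paley–Zygmund inequality gives the latter event probability at least $3/16$. Thus $\bar V_k(s)-V^\star(s)\ge(18/16-1)d\ge0$.

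**Step 2: Comparing the target with the action played.** Fix $k\le\tau$ and a state $s$. Expectations in this step are over the index. Let $a(\xi)$ be the greedy action, and put

$$g(\xi)=\sqrt M\,r_k(s,a(\xi)),\qquad\mu^+=\max_a\mu_{sa},\qquad\mu^\circ=\operatorname{clip}_{[0,7H]}\mu^+ .$$

We have $\max_af(s,a,\xi)\le\mu_{s,a(\xi)}+g(\xi)$. Consequently,

$$\mu^\circ\le Y\le\mu^\circ+g(\xi)+g(-\xi),\qquad\mu^+\le\mathbb E\max_af(s,a,\xi)\le\mathbb E\mu_{s,a(\xi)}+\mathbb Eg .$$

By (6), $\mu^+\ge\mu_{s,a(\xi)}\ge-g(\xi)$ for every $\xi$, so $\mu^\circ\le\mu^++\mathbb Eg$. Hence

$$\bar V_k(s)\le\mathbb E\mu_{s,a(\xi)}+4\,\mathbb Eg .\tag{7}$$

Also $Y-V^\star(s)\ge\mu^\circ-\bar V_k(s)\ge-2\,\mathbb Eg$, so

$$\mathbb E|Y-V^\star(s)|\le\mathbb E[Y-V^\star(s)]+4\,\mathbb Eg .\tag{8}$$

**Step 3: Recursion over stages.** Write $\operatorname{gap}_{k,t}=V^\star(S_{k,t})-Q^\star(S_{k,t},A_{k,t})$. The regret is the expected sum of these gaps. Put

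$$z_t=\mathbb E\sum_{k\le\tau}Z_{k,t}\ge0,\qquad W_t=\mathbb E\sum_{k\le\tau}r_k(S_{k,t},A_{k,t}),\qquad W=\sum_tW_t .$$

Within a phase, each count $n$ is used by at most one visit. Since $\bar Z\ge0$, the second bound in (4) gives

$$\sum_{k\le\tau}D_k(S_{k,t},A_{k,t})\le(1+1/H)\sum_{k\le\tau}\bar Z_{k,t+1}.$$

Combining this with (6) and (7),

$$z_t+\mathbb E\sum_{k\le\tau}\operatorname{gap}_{k,t}\le(1+1/H)\,z_{t+1}+11\sqrt M\,W_t,\qquad z_H=0 .$$

Unrolling bounds each $z_t$, and also the expected sum of all gaps up to episode $\tau$, by $11e\sqrt M\,W$. Using (8) and $|Z_{k,t}|\le7H$, we conclude that

$$\operatorname{Regret}(K)\le C\sqrt M\,W+2,\qquad\mathcal Z:=\mathbb E\sum_{k\le\tau}\sum_tZ_{k,t}^2\le CH^2\sqrt M\,W.\tag{9}$$

**Step 4: Accuracy of the lagged table.** This step concerns HyperAgent₀-VR only. Let $\mathcal E$ be the expected sum of $(V^{\rm ref}-V^\star)^2(S_{k,t+1})$ over $k\le\tau$ and $t$, where each term uses the table adopted by $(S_{k,t},A_{k,t})$. We claim that

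$$\mathcal E\le CL(\mathcal Z+SAH^3).\tag{10}$$

First phases contribute at most $SAH^3$. Replace every other term by its conditional mean over the next state. Fix a nonterminal state $s'$ of stage $t+1$. Let $N_k$ count the visits to $s'$ before episode $k$, and put

$$p_k=P(s'\mid S_{k,t},A_{k,t}),\qquad T(s')=H^2+\sum_{k\le\tau}Z_{k,t+1}^2\mathbf 1\{S_{k,t+1}=s'\},\qquad\Lambda(s')=\sum_{j\le K}\frac{p_j}{N_j+1}.$$

Suppose that the table used at stage $t$ of episode $k\le\tau$ was adopted at the end of episode $\ell$. If $N_{\ell+1}>0$, its entry at $s'$ averages at least $(N_{\ell+1}+1)/2$ values. By Jensen's inequality, its squared error is at most $2T(s')/(N_{\ell+1}+1)$. This bound also holds if $N_{\ell+1}=0$.

Every episode $j$ of the pair's preceding phase has $p_j=p_k$ and $N_j\le N_{\ell+1}$. The current phase is at most twice as long as that one. The total contribution of $s'$ is therefore at most $4T(s')\Lambda(s')$.

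The variables $x_j=\mathbf 1\{S_{j,t+1}=s'\}/(N_j+1)$ lie in $[0,1]$ and have conditional means $p_j/(N_j+1)$. Their sum is at most $1+\log K\le L$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(\Lambda(s')/2-\sum_jx_j)\le1$.

So $\Lambda(s')\le4L$ for all $s'$, except with probability $SHe^{-L}$. The exceptional event contributes at most $B^2HK\cdot SHe^{-L}\le B^2$. Finally, $\sum_{s'}\mathbb ET(s')\le SH^3+\mathcal Z$, which proves (10).

**Step 5: Summing the radii.** Apply (c) with $c=0$ for fast units, and with $c=Q^\star(s,a)$ for slow units and for the units of HyperAgent₀. Let $\mathcal X$ be the expected sum of $\kappa(y-c)^2$ over all updates in episodes $k\le\tau$.

Add and subtract $V^\star(S_{k,t+1})$ in each target. This gives $\mathcal X\le CH(\mathcal V_K+\mathcal Z)$ for HyperAgent₀, and $\mathcal X\le C(\mathcal V_K+H\mathcal Z+H\mathcal E)$ for HyperAgent₀-VR. By (9) and (10), in both cases

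$$\mathcal X\le C\big(h\mathcal V_K+LH^3\sqrt M\,W+LSAH^4\big).$$

There are at most $CSAHL$ combinations of a unit and a phase, and each has $\sum_n1/(n+\beta)\le2L$. By Cauchy–Schwarz, (c) and $L\le M$,

$$\begin{aligned}W^2&\le CSAHL^2\big(M\mathcal X+SAHL^2B^2\beta^2\big)\\&\le C\big(M^3hSAH\,\mathcal V_K+M^5SAH^4\,W+M^{10}S^2A^2H^8\big).\end{aligned}$$

The quantity $W$ is finite by Step 2 of Appendix A. Hence $W\le C(M^{3/2}\sqrt{hSAH\mathcal V_K}+M^5SAH^4)$, and (9) gives the regret bound.

**Step 6: Proof of (3).** Condition on $\pi_k$ and $S_{k,0}$. The quantities squared in the definition of $\mathcal V_K$ are martingale differences. Their sum over the episode equals the return plus $\sum_t\operatorname{gap}_{k,t}$, minus $V^\star(S_{k,0})$. The episode therefore contributes at most $2\operatorname{Var}^\star+2\,\mathbb E(\sum_t\operatorname{gap}_{k,t})^2$.

Given the trajectory up to $A_{k,t}$, the sum $\sum_{t'\ge t}\operatorname{gap}_{k,t'}$ has mean at most $H$. So $\mathbb E(\sum_t\operatorname{gap}_{k,t})^2\le2H\,\mathbb E\sum_t\operatorname{gap}_{k,t}$. Sum over $k$, and use $\operatorname{Var}^\star\le H^2/4$ and $\operatorname{Regret}(K)\le HK$. ∎

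## C. Failure of exploration in Theorem 4.3

Here $\kappa=2$, $B=8$ and $\beta=4M^3$, and the targets are the rewards. We may assume $M/J\le1$. Put

$$\Delta=1/\beta,\qquad\ell=\frac{\varepsilon\log K}{128},\qquad n_*=\lceil\ell/\Delta^2\rceil .$$

Action 2 always pays $1/2$. Under $\mathbb P_\pm$, action 1 pays Bernoulli$(1/2\pm\Delta)$. Draw each action's sequence of rewards and training indices in advance. Let $\mathcal G$ be the event that action 1 is played at most $n_*$ times in $K$ episodes. We first show that $\mathbb P_-(\mathcal G)\ge1/2$.

Consider a unit with independent targets of mean $p$. By (2), $\mathbb E\theta_n=(p+\rho_n(B-p))\mathbf e$. By (1), the deviation $d_n=\theta_n-\mathbb E\theta_n$ satisfies

$$d_n=(1-\alpha_n)d_{n-1}+\alpha_n(1-\lambda_n)\big[(y_n-p)\mathbf e+(\Gamma_n-I)(y_n\mathbf e-\theta_{n-1})\big].\tag{11}$$

The two terms in the bracket are conditionally centered and uncorrelated. Moreover, $\mathbb E\|(\Gamma_n-I)v\|^2=(M/J)\|v\|^2$ for every fixed $v$.

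**Step 1: Action 2 is never undervalued.** For this action, put $T_n=\|d_n\|^2/\rho_n^2$. While $T_{n-1}\le1/M$, we have $\|y_n\mathbf e-\theta_{n-1}\|\le9\rho_{n-1}$. Since $\rho_n\ge(1-\alpha_n)\rho_{n-1}$, equation (11) gives

$$\mathbb E[T_n\mid\mathcal F_{n-1}]\le T_{n-1}+324\,\alpha_n^2 .$$

Stop when $T_n$ first exceeds $1/M$. By (4) and Markov's inequality, this happens with probability at most $324/M^2\le1/8$. Otherwise, for every $n$ and every index, the value of action 2 is at least

$$\tfrac12+7.5\,\rho_n-\sqrt{M+1}\,\|d_n\|\ge\tfrac12 .$$

**Step 2: Action 1 is abandoned.** For this action, $\mathbb E\|y_n\mathbf e-\theta_{n-1}\|^2\le64+\mathbb E\|d_{n-1}\|^2$. Unroll (11) and use $\sum_i\omega_{n,i}^2\le\alpha_n$. Induction gives $\mathbb E\|d_n\|^2\le66\,\alpha_n\le1$. Only the second term in the bracket affects $m_n$, so also $\mathbb E\|m_n\|^2\le65\,(M/J)\,\alpha_n$.

At $n=n_*$ we have $\alpha_n\le2\Delta^2/\ell$, and $\rho_nB\le16\Delta/\ell\le\Delta/4$ for large $K$. By Markov's inequality, for large $K$ and a large enough constant $C_1$, each of

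$$\mu_{n_*}\le\frac12-\frac\Delta2,\qquad\|m_{n_*}\|^2\le\frac{\Delta^2}{16\log K}$$

fails with $\mathbb P_-$-probability at most $1/8$.

The action indices $\xi_k$ are independent of $m_{n_*}$. Given the second bound, Hoeffding's inequality shows that $m_{n_*}^\top\xi_k<\Delta/2$ for all $k\le K$, except with probability $1/K\le1/8$.

When all these events hold, action 1 is never chosen after its $n_*$-th update. Hence $\mathbb P_-(\mathcal G)\ge1/2$.

**Step 3: Change of measure.** We argue as in Lai and Robbins (1985). The event $\mathcal G$ depends on the rewards of action 1 only through the first $n_*$. The Kullback–Leibler divergence between their laws is at most $16\Delta^2n_*\le32\ell$. By data processing,

$$\tfrac12\log\big(1/\mathbb P_+(\mathcal G)\big)-\log2\le32\ell,\qquad\text{so}\qquad\mathbb P_+(\mathcal G)\ge K^{-\varepsilon/2}/4 .$$

We have $\Delta\ge K^{-\varepsilon/4}/4$, and $n_*\le K/2$ for large $K$. The regret under $\mathbb P_+$ is therefore at least

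$$\Delta\cdot\frac K2\cdot\mathbb P_+(\mathcal G)\ge\frac{K^{1-3\varepsilon/4}}{32}\ge K^{1-\varepsilon}$$

for large $K$. ∎

## D. Exchangeability argument in Theorem 5.1

Put $\tilde p_0=p_0-f^\star$ and $\tilde p_j=p_j$ for $j\ge1$. Let $h_j=\langle a_j,\phi_w\rangle+\tilde p_j$, so that $(h_0,\dots,h_M)=(\mu-f^\star,m_1,\dots,m_M)$.

Introduce independent uniform signs $\eta_{i0}$, and set $\eta_{ij}=\eta_{i0}\xi_{ij}$ and $\epsilon_i'=\eta_{i0}\epsilon_i$. Multiplying a residual by $\eta_{i0}$ does not change its square, so

$$(f(x_i,\xi_i)-y_i)^2=\Big(\sum_{j=0}^M\eta_{ij}h_j(x_i)-\epsilon_i'\Big)^2 .$$

The array $(\eta_{ij})$ consists of independent uniform signs. It is independent of $(\epsilon_i')$, because the $\epsilon_i$ are independent and symmetric. Hence the $M+1$ triples

$$\big(a_j^{\rm init},\ \tilde p_j,\ (\eta_{ij})_i\big),\qquad j=0,\dots,M,$$

are exchangeable, and they are independent of $(\epsilon'_i)$, the initial $w$ and the minibatch order.

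Permuting the triples permutes the heads in every loss and in the initialization. By the assumption on the training rule, this leaves the trained $w$ unchanged and permutes the trained $h_j$. So $(h_0,\dots,h_M)$ is exchangeable.

Finally, among $M+1$ numbers, at most $j$ can strictly exceed the $j$-th largest of the others. Exchangeability then gives the bound $j/(M+1)$. ∎
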